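\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\lcp}{lcp}
\DeclareMathOperator{\idx}{idx}

\title{Connectivity of Randomly Partitioned Graphs\\ in $O(n/k^2+\log^2 n)$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study graph connectivity in the $k$-machine model, where the $n$ vertices of a graph are distributed at random among $k$ machines joined by links of bounded bandwidth. Pandurangan, Robinson, and Scquizzato showed that the connected components can be found in $\tilde O(n/k^2)$ rounds, which settles the complexity of the problem up to polylogarithmic factors.

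Our main result removes the polylogarithmic factor. With links of $\Theta(\log n)$ bits, we compute the connected components and a spanning forest in $O(n/k^2+\log^2 n)$ rounds with high probability. We also prove that labeling the components takes $\Omega(n/k^2)$ rounds, so the complexity is $\Theta(n/k^2)$ for all $2\le k\le\sqrt n/\log n$. Using a recent theorem of Zhang, we extend the lower bound to deciding connectivity with error at most $1/n$. The main tool is a search for an outgoing edge that costs a constant number of bits per vertex, plus $O(\log n)$ bits per component.

The same upper bound holds for several verification problems. It is also achieved by a connectivity algorithm that uses no random bits and, on every graph, errs on at most a $2^{-\Omega(n/k)}$ fraction of the partitions. With an extra factor of $\log k$ in the first term, we compute minimum spanning forests for polynomially bounded integer weights under any balanced partition, each forest edge being output by some machine.
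\end{abstract}

\section{Introduction}

When a graph is too large for one machine, its vertices are usually hashed to the machines of a cluster, and the cost of processing it is then dominated by communication. The $k$-machine model of Klauck et al.~\cite{KNPR} measures this cost as the number of rounds needed by $k$ machines that are pairwise joined by links of small bandwidth. Connectivity is the basic problem of the model, and many other algorithms use it as a subroutine.

Klauck et al.\ gave an $\tilde O(n/k)$-round algorithm for connectivity and a lower bound of $\tilde\Omega(n/k^2)$ rounds.\footnote{The tilde hides polylogarithmic factors in $n$ and, in upper bounds, an additive polylogarithmic term. Logarithms are binary.} Pandurangan, Robinson, and Scquizzato~\cite{PRS} then showed that the connected components can be computed in $\tilde O(n/k^2)$ rounds, with a hidden factor that they bound by $O(\log^3 n)$. To our knowledge this is still the best published bound for general $k$. It leaves open whether the logarithmic factors are inherent.

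We show that they are not. If a link carries $\Theta(\log n)$ bits per round, then $O(n/k^2+\log^2 n)$ rounds suffice and $\Omega(n/k^2)$ rounds are necessary. For $k\le\sqrt n/\log n$ the two bounds agree up to a constant factor. In this range our algorithm sends $O(n\log n)$ bits altogether. Up to a constant, this is the number of bits needed to write down a spanning tree, and it is already needed when there are only two machines. Thus spreading the graph over more machines adds no asymptotic communication cost, and the speed-up is exactly quadratic in $k$.

\subsection{The Model}

We use the model of~\cite{KNPR,PRS}. There are $k$ machines $M_1,\dots,M_k$, where $2\le k\le n$. In each synchronous round every machine may send $B$ bits to every other machine. We assume $B\ge\log n$ and keep $B$ explicit in the theorems. Local computation is free, and machines have private random bits.

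The input is a simple undirected graph $G$ on the vertex set $[n]$, where $n$ is known and sufficiently large. Unless stated otherwise we assume the \emph{random vertex partition} (RVP): the vertices are given independent and uniformly random \emph{home machines}, and the home of a vertex knows its incident edges. Our lower bounds hold even if every machine knows the home of every vertex.

To compute the connected components means to give each vertex a label, known to its home, so that two labels are equal exactly when the vertices are connected in $G$. As in~\cite{PRS}, an edge of a spanning forest may be output by any machine. ``With high probability'' (w.h.p.) means with probability at least $1-n^{-c}$ over the partition and the random bits, for an arbitrary fixed constant $c\ge1$.

\subsection{Our Contributions and Techniques}

Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:alg}, is a Monte Carlo algorithm that, under RVP, computes the connected components and a spanning forest in
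\[
O\!\left(\frac{n\log n}{k^2B}+\log^2 n\right)
\]
rounds w.h.p. Like the algorithm of~\cite{PRS}, it merges components in $O(\log n)$ phases and assigns each component to a random proxy machine. To meet our bound, an average vertex may spend only $O(1)$ bits per phase. This is too little to send a sketch, or even to learn the name of its current component. We use two techniques.

\emph{1.\ Searching on Both Endpoints.} A component finds an outgoing edge by determining hashed names of its two endpoints simultaneously, one bit at a time, with parity tests. A vertex whose own hashed name agrees with neither of the two prefixes found so far has no candidate edge, and it falls silent. The number of participants therefore decreases geometrically, and the vertices of a component $C$ send only $O(|C|+\log n)$ bits in total.

\emph{2.\ A Shallow Hierarchy of Proxies.} Vertices are told a component name only a constant number of times in the whole execution. In between, they reach their current proxy through the proxies of earlier components. Both ends of a link know which messages to expect and in which order, so that one-bit messages need no addresses.

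Section~\ref{sec:apps} gives three applications. For polynomially bounded integer weights and any balanced partition, a minimum spanning forest can be computed with an extra factor of $\log k$ in the first term. Under RVP, the verification problems considered in~\cite{PRS} can be solved with no extra factor. Finally, under RVP the connectivity algorithm can be made deterministic, with error probability $2^{-\Omega(n/k)}$ over the partition. The authors of~\cite{PRS} ask for a deterministic $\tilde O(n/k^2)$-round algorithm. Our result provides one when correctness and time are measured over the random partition. It does not provide one that is correct on every partition.

In Section~\ref{sec:lb} we prove a lower bound of $\Omega(n\log n/(k^2B))$ rounds for labeling the components with constant error, and for deciding connectivity with error at most $1/n$. The second bound relies on a theorem of Zhang~\cite{Zhang}. Hence our algorithm is optimal up to a constant factor whenever $k\le\sqrt{n/(B\log n)}$.

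\subsection{Related Work}

The closest work is~\cite{PRS}, from which we take the phase structure and the use of random proxies. It finds outgoing edges with the linear sketches of Ahn, Guha, and McGregor~\cite{AGM}. The cancellation of internal edges on which these sketches rest was also used by Kapron, King, and Mountjoy~\cite{KKM}. If each vertex sends a single message to a referee, then $\Omega(\log^3 n)$ bits per vertex are necessary~\cite{NY,Yu}, whereas our interactive algorithm uses $O(\log n)$ on average.

King, Kutten, and Thorup~\cite{KKT} construct a spanning tree of a network with $O(n\log n)$ messages of $O(\log n)$ bits each. We borrow from them the one-bit parity test, the polynomial test for an empty cut, and the search over weights for a lightest outgoing edge. Their procedure for finding an outgoing edge costs $\Theta(\log n)$ bits for every vertex of the component. Locating an edge by halving vertex sets is familiar from query models (see, e.g.,~\cite{RSW}). What we exploit is that halving both endpoint sets also halves the set of vertices that must communicate. We merge components by the random-mate rule~\cite{Reif}, which is also suggested in a footnote of~\cite{PRS}.

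In the congested clique, where each vertex has its own machine, connectivity takes $O(1)$ rounds~\cite{JN}, and we make no claim that our additive term is optimal. Deterministic algorithms that must always be correct are poorly understood. For one-round sketches, recent work gives a lower bound of $\Omega(n^{1/3})$ bits per vertex~\cite{RT} and an upper bound of about $n/3$~\cite{HL}.

\section{The Connectivity Algorithm}\label{sec:alg}

We first explain why a better sketch alone is not enough. In~\cite{PRS}, in every phase each machine sends a sketch for each component of which it holds a vertex, and then receives the new label of that component. Replacing the sketches by the procedure of~\cite{KKT} would shorten these messages to $\Theta(\log n)$ bits. However, as long as components have fewer than $k$ vertices, there are $\Theta(n)$ such messages per phase, and this can last for $\Theta(\log k)$ phases. The total would be $\Theta(n\log n\log k)$ bits, and the relabeling alone would cost as much. Both the edge selection and the relabeling must therefore change.

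\subsection{Overview of the Algorithm}\label{sec:overview}

A \emph{component} is a vertex set $C$ that induces a connected subgraph. Its \emph{name} is one of its vertices, and $\delta(C)$ is the set of its \emph{outgoing} edges, those with exactly one endpoint in $C$.

Phase $i$ starts with a family $\cP_i$ of disjoint components, where $\cP_1$ consists of the singletons. A test described in Section~\ref{sec:tests} declares each of them \emph{live} or \emph{retired}. A live component always has an outgoing edge, and w.h.p.\ no retired component has one. Let $\cC_i\subseteq\cP_i$ be the live components. If $\cC_i$ is empty, each vertex takes as its label the name of the retired component containing it, and the algorithm stops. Otherwise the phase has four parts.

\begin{enumerate}
\item \emph{Marking.} Mark a random set of edges, and call a live component \emph{odd} if it has an odd number of marked outgoing edges. Repeat this trial until at least a quarter of the live components are odd.
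\item \emph{Selection.} Each odd component finds a marked outgoing edge. Its \emph{target} is the member of $\cC_i$ containing the other endpoint. If there is no such member, which is possible only after a wrong retirement, the algorithm aborts.
\item \emph{Coin tossing.} Toss a coin for each live component. An odd component \emph{joins} its target if it has tails and the target has heads. Repeat this trial until at least an eighth of the odd components join.
\item \emph{Merging.} Each live component that does not join another keeps its name and absorbs those that join it. The resulting components form $\cP_{i+1}$. The edges selected by the joining components are output as forest edges.
\end{enumerate}

Because trials are repeated until they succeed, every execution satisfies
\begin{equation}\label{eq:decay}
|\cC_i|\le|\cP_i|\le\rho^{\,i-1}n,\qquad\text{where }\rho=31/32 .
\end{equation}
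In particular there are $O(\log n)$ phases, and $\sum_i|\cP_i|\le32n$.

Throughout, $t=\lceil(c+6)\log n\rceil$ and $\F$ is the field with $2^t$ elements. A random polynomial of degree less than $t$ over $\F$, with its values truncated, is a $t$-wise independent function from $[n]$ to bit strings of any given length up to $t$. Its seed has $t^2$ bits. Machine $M_1$ draws all seeds independently and sends them to all machines.

We count communication in \emph{steps}. In a step each machine sends one string to each other machine, and the \emph{load} of the step is the length of the longest string. The machines first announce their maximum lengths to each other, so that all of them know when the step ends. A sequence of $s$ steps of total load $\Lambda$ thus takes $O(\Lambda/B+s)$ rounds. Our goal is $O(t^2)$ steps of total load $O(nt/k^2+t^3)$.

\subsection{Communication via a Hierarchy of Proxies}\label{sec:proxy}

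We call the vertices \emph{nodes of level $0$} and the members of $\cP_i$ \emph{nodes of level $i$}. The parent of a vertex $v$ is $\{v\}\in\cP_1$. The parent of a member of $\cC_i$ is the member of $\cP_{i+1}$ that contains it, and retired nodes have no parent.

Every node has a \emph{host}. The host of a vertex is its home. For $i\ge1$, the host of the level-$i$ node named $x$ is the machine $h_i(x)$, where $h_i$ is a $t$-wise independent function into the first $2^{\lfloor\log k\rfloor}>k/2$ machines. We call the partition together with the functions $h_i$ the \emph{placement}. The placement determines only where computations take place. The components and the selected edges will be functions of $G$ and of the other seeds, and hence independent of the placement.

Let $S$ be a set of level-$i$ nodes, and let $f$ map them to nodes of a level $j\notin\{0,i\}$. A \emph{wire} of $(S,f)$ is a pair $(M,P)$ such that machine $M$ hosts some $Q\in S$ with $f(Q)=P$. The wire runs from $M$ to the host of $P$, and it is shared by all such nodes $Q$. Machine $M$ \emph{opens} the wire by sending the name of $P$ to that host.

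Once the wires are open, both ends of a link know the list of wires on it, sorted by name. To send $b$ bits along each wire, in either direction, it suffices to concatenate the messages in this order. The same applies to any subset of the wires that is known to both ends.

To count wires we use the following tail bound. It is proved in the appendix by the standard moment method (cf.~\cite{SSS}).

\begin{lemma}\label{lem:tail}
Let $X_1,\dots,X_m$ be $t$-wise independent nonnegative integer random variables, and let $\mu_1,\dots,\mu_m\ge0$. Suppose that for each $a$, either $X_a$ is an indicator with mean at most $\mu_a$, or $\mu_a=1$ and $\Pr(X_a\ge j)\le2^{-j}$ for all integers $j\ge0$. Then
$\Pr\left(\sum_aX_a\ge4\sum_a\mu_a+8t\right)\le2^{-t}$.
\end{lemma}

\begin{lemma}\label{lem:wires}
Let $(S,f)$ be as above and independent of the placement.
\begin{enumerate}[label=(\alph*)]
\item Fix the hosts of level $i$, and suppose that at most $y$ wires start at each machine. With probability at least $1-k^22^{-t}$, at most $8y/k+8t$ wires run from any one machine to any other.
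\item With probability at least $1-2k^22^{-t}$ over the placement, at most $64|S|/k^2+40t$ wires run from any one machine to any other.
\end{enumerate}
\end{lemma}

\begin{proof}
The wires starting at a machine lead to nodes with distinct names. Since $h_j$ is independent of the hosts of level $i$, these wires end at a given machine $t$-wise independently, each with probability at most $2/k$. Lemma~\ref{lem:tail} and a union bound over pairs of machines give (a).

In the same way, except with probability $k2^{-t}$, every machine hosts at most $y=8|S|/k+8t$ members of $S$. Applying (a) with this $y$, and using $k\ge2$, gives (b).
\end{proof}

In the load estimates below we assume the bound in (b) for every pair $(S,f)$ that occurs. The union bound over these pairs is taken in Section~\ref{sec:time}.

Routing through all earlier levels would take too many steps, so the hierarchy is shortcut once the components have become few. Let $\tau$ be the least integer with $\rho^{\tau-1}\le1/t$. Then $2\le\tau=O(\log t)$ and $|\cP_\tau|\le n/t$. The \emph{ladder} of phase $i$ is the sequence of levels
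\[
(0,1,\dots,i)\quad\text{if }i\le\tau,\qquad\qquad(0,\tau,i)\quad\text{if }i>\tau .
\]
Its depth $d_i$ is $i$ in the first case and $2$ in the second. Its wires lead from the nodes of each ladder level to their ancestors, where these exist, on the next ladder level. Since $d_i\le i$, inequality~\eqref{eq:decay} gives
\begin{equation}\label{eq:depth}
\sum_id_i=O(\tau^2+\log n)=O(t),\qquad
\sum_id_i|\cC_i|\le n\sum_{i\ge1}i\rho^{\,i-1}=O(n).
\end{equation}

An \emph{upward sweep} computes, for each level-$i$ node, the XOR (or the OR) of values held by its vertices. It climbs the ladder in $d_i$ steps, and each machine combines the values of the nodes that share a wire before sending. A \emph{downward sweep} copies a value from each level-$i$ node to its descendants on the ladder; a lower node with no ancestor on the next ladder level passes down ``none''. A sweep is \emph{full} if it uses all wires of the ladder. There are $O(n)$ nodes on all levels together, so by Lemma~\ref{lem:wires} a full sweep with $b$-bit values has total load
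\begin{equation}\label{eq:sweep}
O\bigl(b\,(n/k^2+d_it)\bigr).
\end{equation}

\subsection{Fingerprints and Parity Tests}\label{sec:tests}

Number the edge $\{x,y\}$, $x<y$, by $\idx(\{x,y\})=(x-1)n+y\le n^2$. For $\alpha\in\F$ and an edge set $F$, let
\[
\phi_\alpha(F)=\sum_{e\in F}\alpha^{\idx(e)} .
\]
A marking trial draws $\alpha,\beta\in\F$ uniformly. It marks $e$ if $\alpha^{\idx(e)}$ and $\beta$, viewed as bit vectors, have inner product $1$ modulo $2$. This is the powering construction of~\cite{AGHP}.

\begin{lemma}\label{lem:tests}
Let $F$ be a nonempty edge set. Then $\Pr_\alpha(\phi_\alpha(F)=0)\le n^22^{-t}$. If $\phi_\alpha(F)\ne0$, then $F$ contains an odd number of marked edges with probability exactly $1/2$ over $\beta$.
\end{lemma}

\begin{proof}
As a polynomial in $\alpha$, $\phi_\alpha(F)$ is nonzero and has degree at most $n^2$. The parity of the number of marked edges of $F$ is the inner product of $\phi_\alpha(F)$ and $\beta$.
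\end{proof}

The set $\delta(C)$ is the symmetric difference of the sets $\delta(\{w\})$, $w\in C$. Hence one full upward sweep of single bits tells every live component whether it is odd.

For retirement we draw one more element $\alpha_0\in\F$ at the start, and call $\phi_{\alpha_0}(\delta(C))$ the \emph{fingerprint} of $C$. It is the sum of the fingerprints of the children of $C$, so it can be maintained without involving the vertices. A level-$1$ node is live if its vertex is not isolated. A node of higher level is live if its fingerprint is nonzero.

We maintain the following invariant at the start of phase $i$.
\begin{enumerate}[label=(I\arabic*)]
\item The wires of the ladder are open, and so are the wires from the nodes of each level below $i$ to their parents.
\item The host of each level-$i$ node knows its fingerprint and whether it is live.
\item If $i>\tau$, the host of each level-$1$ node knows the name of its level-$\tau$ ancestor, or knows that there is none.
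\end{enumerate}
To establish it for $i=1$, each vertex $v$ opens a wire to $\{v\}$ and sends its fingerprint, together with a bit saying whether it is isolated. This has load $O(nt/k^2+t^2)$.

\subsection{Outgoing Edge Selection}\label{sec:edge}

Let $L=\lceil\log n\rceil$. In each phase we draw a fresh $t$-wise independent function $g:[n]\to\{0,1\}^L$. The \emph{key} $\kappa(v)$ of a vertex is $g(v)$ followed by the $L$-bit representation of $v-1$. For bit strings $p,q$ of equal length, let $E(p,q)$ be the set of marked edges $\{x,y\}$, $x<y$, such that $\kappa(x)$ starts with $p$ and $\kappa(y)$ starts with $q$.

All odd components search in parallel, in stages $j=0,1,\dots,2L-1$. At the start of stage $j$, component $C$ holds strings $p,q$ of length $j$ such that
\begin{equation}\label{eq:odd}
|E(p,q)\cap\delta(C)|\text{ is odd.}
\end{equation}
For $j=0$ this says that $C$ is odd. A vertex $w\in C$ is \emph{active} in stage $j$ if $\kappa(w)$ starts with $p$ or with $q$. Each active vertex computes the four bits
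\[
|E(pa,qb)\cap\delta(\{w\})|\bmod2,\qquad a,b\in\{0,1\}.
\]
The component takes the XOR of these four-bit vectors, picks the first pair $(a,b)$ whose entry is $1$, and replaces $(p,q)$ by $(pa,qb)$. Let $A_j$ be the set of vertices, over all odd components, that are active in stage $j$.

\begin{lemma}\label{lem:search}
Every odd component finds a marked outgoing edge. Moreover, with probability at least $1-2n^22^{-t}$ over $g$,
\[
\sum_j|A_j|\le17n+32\,t\,|\cC_i| .
\]
\end{lemma}

\begin{proof}
An inactive vertex of $C$ is incident to no edge of $E(p,q)$, so its four bits would all be zero. The XOR over the active vertices therefore equals the XOR over all of $C$, and its $(a,b)$ entry is the parity of $|E(pa,qb)\cap\delta(C)|$. The four sets $E(pa,qb)$ partition $E(p,q)$. By~\eqref{eq:odd} some entry is $1$, and~\eqref{eq:odd} is preserved. After the last stage, $p=\kappa(x)$ and $q=\kappa(y)$ for a marked edge $\{x,y\}\in\delta(C)$, and $x$ and $y$ can be read off from their keys.

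Write $\lcp$ for the length of the longest common prefix of two strings. Fix $C\in\cC_i$ and $\sigma\in\{0,1\}^L$. The variables $\lcp(g(w),\sigma)$, $w\in C$, are $t$-wise independent, and each is at least $j$ with probability at most $2^{-j}$. By Lemma~\ref{lem:tail},
\begin{equation}\label{eq:lcp}
\sum_{w\in C}\lcp(g(w),\sigma)\le4|C|+8t
\end{equation}
except with probability $2^{-t}$. There are at most $2n^2$ pairs $(C,\sigma)$, so with the stated probability~\eqref{eq:lcp} holds for all of them. We may then apply it to strings $\sigma$ that depend on $g$.

For any two vertices we have $\lcp(\kappa(w),\kappa(z))\le2\lcp(g(w),g(z))$. Indeed, the two prefix lengths are equal if $g(w)\ne g(z)$, and otherwise the right side is $2L$. Suppose that $C$ finds the edge $\{x,y\}$. A vertex $w\in C$ is active in stage $j$ only if $\kappa(w)$ shares its first $j$ bits with $\kappa(x)$ or with $\kappa(y)$. So it is active in at most
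\[
1+2\lcp(g(w),g(x))+2\lcp(g(w),g(y))
\]
stages. By~\eqref{eq:lcp}, these numbers add up to at most $17|C|+32t$ over $w\in C$. Summing over the odd components completes the proof.
\end{proof}

We measure the cost of phase $i$ against the quantity
\[
\Lambda_i=d_i\left(\frac{n+t\,|\cC_i|}{k^2}+t^2\right).
\]

\begin{lemma}\label{lem:select}
If the bound of Lemma~\ref{lem:search} holds, the searches of phase $i$ can be carried out in $O(d_it)$ steps of total load $O(\Lambda_i)$.
\end{lemma}

\begin{proof}
Call a node on the ladder active if it is, or contains, an active vertex. Call a ladder wire active if one of the nodes that share it is active. We ensure that both ends of each wire know whether it is active. For stage $0$ this is done by a full downward sweep announcing which components are odd.

Stage $j$ consists of three sweeps that use only the wires active in that stage. An upward sweep adds the four-bit vectors. A downward sweep announces the chosen pair $(a,b)$, from which each active vertex learns whether it stays active. An upward sweep then computes the OR of these answers. The bit that crosses a wire in this last sweep tells both ends whether the wire is active in stage $j+1$. A vertex that is active now was active in all earlier stages, so it knows $p$ and $q$.

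Each level has at most $|A_j|$ active nodes, and the set of these nodes is independent of the placement. By Lemma~\ref{lem:wires}, each of the $3d_i$ steps of stage $j$ has load $O(|A_j|/k^2+t)$. By Lemma~\ref{lem:search}, the sum over the $2L=O(t)$ stages is $O(\Lambda_i)$. The seed of $g$ and, by~\eqref{eq:sweep}, the initial sweep are within the same bound.
\end{proof}

\subsection{Merging of Components}\label{sec:merge}

The endpoints of a selected edge do not know the names of their components, so targets must be looked up in the hierarchy. After that, coin tossing is cheap. A trial draws a $t$-wise independent function from names to $\{\text{heads},\text{tails}\}$, and the host of an odd component evaluates both its own coin and that of its target.

\begin{lemma}\label{lem:merge}
Finding the targets, merging, and restoring the invariant take $O(d_i)$ steps in phase $i$. Their total load is $O(\Lambda_i)$, plus an additional $O(nt/k^2)$ if $i=\tau$.
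\end{lemma}

\begin{proof}
For $i=1$ the target is named by the other endpoint of the selected edge, and it is live. For $i>1$, a full downward sweep first tells every node on the ladder whether it lies in a member of $\cC_i$. Then the host of each odd component $C$ looks up, one after the other, the two endpoints of its edge.

To look up $x$, it opens a wire to the level-$1$ node $\{x\}$ and receives the name of an ancestor of that node. It then opens a wire to this ancestor, and so on. The levels visited are $1,2,\dots,i-1$ if $i\le\tau$, and $1,\tau$ if $i>\tau$. By (I1) and (I3) the hosts visited know the required names. The last one reports the name of the member of $\cC_i$ containing $x$. If there is no such member, this is detected on the way and the algorithm aborts. Each of these $O(d_i)$ hops uses the wires of at most $|\cC_i|$ level-$i$ nodes to a lower level, with messages of $O(t)$ bits. By Lemma~\ref{lem:wires} it has load $O(t|\cC_i|/k^2+t^2)$.

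After the coins are tossed, every live component knows the name of its parent. The seed of $h_{i+1}$ is distributed. Each live component opens a wire to its parent and sends its fingerprint, where fingerprints that share a wire are added first. This again has load $O(t|\cC_i|/k^2+t^2)$, and it establishes (I2). If $i<\tau$, the new ladder is now open.

If $i=\tau$, a full downward sweep gives all nodes below level $\tau$ the names of their level-$\tau$ ancestors, which establishes (I3). The vertices then open wires to these ancestors. By~\eqref{eq:sweep} and Lemma~\ref{lem:wires}, the load is $O(nt/k^2+d_\tau t^2)$.

If $i>\tau$, each level-$i$ node sends the name of its parent, or ``none'', down to level $\tau$. The level-$\tau$ nodes then open wires to their ancestors on level $i+1$. Since $|\cP_\tau|\le n/t$, the load is $O(t|\cP_\tau|/k^2+t^2)=O(n/k^2+t^2)$.
\end{proof}

\subsection{Analysis of the Time Complexity}\label{sec:time}

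It remains to account for the repeated trials. Here it matters that a failed trial costs only $O(1)$ bits per node.

\begin{lemma}\label{lem:trials}
With probability at least $1-2^{-t}$ there are $O(t)$ trials in the whole execution. In that case they take $O(t^2)$ steps of total load $O(nt/k^2+t^3)$.
\end{lemma}

\begin{proof}
If $Y\in[0,1]$ has mean at least $a$, then $\Pr(Y\ge b)\ge(a-b)/(1-b)$ for $b<a$. By Lemma~\ref{lem:tests}, each live component is odd with probability at least $1/3$, so a marking trial succeeds with probability at least $1/9$. Each odd component joins its target with probability $1/4$, so a coin trial succeeds with probability at least $1/7$. These bounds hold conditioned on the past. Only $O(\log n)$ successes are needed, and a Chernoff bound gives the first claim.

A trial consists of distributing a seed of at most $t^2$ bits, at most one full sweep of single bits, and one step in which every machine announces how many of its components are odd, or join. By~\eqref{eq:sweep} this makes $O(\tau)$ steps of total load $O(n/k^2+t^2)$.
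\end{proof}

\begin{theorem}\label{thm:main}
Let $2\le k\le n$ and $B\ge\log n$. Under the random vertex partition, the connected components and a spanning forest of an $n$-vertex graph can be computed in the $k$-machine model, with high probability, in
\[
O\!\left(\frac{n\log n}{k^2B}+\log^2 n\right)
\]
rounds. In particular, $O(n/k^2+\log^2n)$ rounds suffice when $B=\Theta(\log n)$.
\end{theorem}

\begin{proof}
Every selected edge is an edge of $G$, and each merge attaches distinct components to a common one by one edge each. Hence every component is spanned by a tree of output edges. If no retired component has an outgoing edge, then the algorithm never aborts, and the retired components are exactly the connected components of $G$.

To bound the probability of a wrong retirement, consider the ideal execution that uses the same seeds but retires $C$ exactly when $\delta(C)=\emptyset$. It does not depend on $\alpha_0$, and it creates at most $32n$ components. By Lemma~\ref{lem:tests}, except with probability $32n^32^{-t}$, all those that have an outgoing edge have nonzero fingerprints. By induction on the phases, the real execution then coincides with the ideal one.

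We turn to the cost. At the start of each phase the machines announce, in one step of load $O(t)$, how many live components they host. When none is left, the names of the retired components are passed down the parent wires, one level per step. By Lemma~\ref{lem:wires} and~\eqref{eq:decay}, this takes $O(t)$ steps of total load $O(nt/k^2+t^3)$. By Lemmas~\ref{lem:select}, \ref{lem:merge} and~\ref{lem:trials} and by~\eqref{eq:depth}, the rest of the execution takes $O(t^2+t\sum_id_i)=O(t^2)$ steps of total load
\[
O\Bigl(\frac{nt}{k^2}+t^3+\sum_i\Lambda_i\Bigr)=O\Bigl(\frac{nt}{k^2}+t^3\Bigr).
\]
Since $B\ge\log n$, this gives the stated number of rounds.

We used Lemma~\ref{lem:search} in $O(t)$ phases and Lemma~\ref{lem:wires} for $O(t^2)$ pairs $(S,f)$. All these pairs are determined once $G$ and the seeds outside the placement are fixed. The total failure probability is therefore $O((t^2n^2+n^3)2^{-t})\le n^{-c}$.
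\end{proof}

The proof also shows that w.h.p.\ the algorithm sends $O(n\log n+k^2\log^3n)$ bits and uses $O(\log^3 n)$ random bits. Since each retired component has exactly one host, one more step yields the number of connected components.

\section{Applications}\label{sec:apps}

\subsection{Constructing a Minimum Spanning Forest}

For weighted graphs we spend $O(\log n)$ bits per wire in each phase. This costs a factor of $\log k$, but the partition no longer needs to be random. We use the noisy binary search of Feige, Raghavan, Peleg, and Upfal~\cite{FRPU}: an unknown $z\in[R]$ can be identified with probability at least $1-\epsilon$ by $O(\log(R/\epsilon))$ questions of the form ``is $z\le\theta$?'', each determined by the previous answers, if every answer is wrong independently with probability $1/3$.

\begin{theorem}\label{thm:mst}
Let $B\ge\log n$, let the edge weights be positive integers bounded by $n^{O(1)}$, and let the vertices be partitioned arbitrarily with at most $\nu$ on each machine. The connected components and a minimum spanning forest, each edge of which is output by one machine, can be computed with high probability in
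\[
O\!\left(\frac{\nu\log k\log n}{kB}+\log^2n\right)
\]
rounds. For $\nu=O(n/k+\log n)$ and $B=\Theta(\log n)$ this is $O((n\log k)/k^2+\log^2n)$.
\end{theorem}

\begin{proof}
Give an edge $e$ of weight $w(e)$ the rank $w(e)n^2+\idx(e)$. Ranks are polynomially bounded and identify edges. We modify the algorithm so that every live component selects its outgoing edge of minimum rank and is treated as odd in the coin tossing. By the cut property, all output edges belong to the forest of minimum rank. Inequality~\eqref{eq:decay} and the analysis of retirement are unchanged.

Phase $i$ now uses the ladder $(0,i)$. At the end of each phase the new names are passed down to the vertices, which open new wires and learn whether their components are live. At most $y_i=\min\{\nu,|\cP_i|\}$ ladder wires start at any machine. By Lemma~\ref{lem:wires}(a), w.h.p.\ each link carries $O(y_i/k+t)$ of them.

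To select edges, draw one $\alpha\in\F$ for the phase. Let $F_{C,\theta}$ be the set of edges of $\delta(C)$ of rank at most $\theta$. There are at most $n^2$ distinct nonempty sets of this form, so by Lemma~\ref{lem:tests} w.h.p.\ $\phi_\alpha$ is nonzero on all of them. Each live component now runs a noisy binary search for its minimum rank. For the $j$-th questions of all components a fresh $\beta$ is drawn, and an upward sweep gives each $C$ the parity of the number of marked edges in $F_{C,\theta}$. The host answers ``yes'' if this parity is odd. Otherwise it answers ``yes'' with probability $1/3$, using a private coin that we count among the seeds outside the placement.

The answer is thus ``yes'' with probability $2/3$ if $F_{C,\theta}\ne\emptyset$, and with probability $1/3$ otherwise, independently of earlier questions. Only the answer bit is sent down, since the vertices can compute the next threshold themselves. After $O(t)$ questions all searches have succeeded w.h.p.

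For $i>1$, to look up an endpoint $x$ the host of $C$ opens a wire to the level-$1$ node $\{x\}$. The host of that node knows the home of $x$ from the initialization. It asks the home once for the current name and status of $x$, and returns the reply. Each machine is the home of at most $2y_i$ requested vertices, so by Lemma~\ref{lem:wires}(a) these requests also number $O(y_i/k+t)$ per link. Wires between positive levels do not depend on the partition. Lemma~\ref{lem:wires}(b) bounds their number per link by $O(|\cC_i|/k^2+t)$, which is $O(y_i/k+t)$ because $n\le k\nu$.

Phase $i$ therefore takes $O(t)$ steps of total load $O(ty_i/k+t^2)$. The coin trials add $O(t)$ steps and load $O(t^3)$ overall. Finally,
$\sum_iy_i\le\sum_i\min\{\nu,\rho^{\,i-1}k\nu\}=O(\nu\log k)$.
\end{proof}

\subsection{Algorithms for Graph Verification Problems}

The following problems are defined in~\cite{DasSarma}. Their input may include a subgraph $H$ of $G$, whose edges are known to the homes of their endpoints, as well as an edge $e$ or a pair of terminal vertices. The reductions are the known ones~\cite{AGM,DasSarma,PRS}.

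\begin{theorem}\label{thm:verify}
Under the assumptions and within the round bound of Theorem~\ref{thm:main}, the following can be verified with high probability: spanning connected subgraph, cycle containment, $e$-cycle containment, cut, $s$-$t$ connectivity, edge on all paths, $s$-$t$ cut, and bipartiteness.
\end{theorem}

\begin{proof}
Write $cc(\cdot)$ for the number of connected components. The subgraph $H$ is spanning and connected iff $cc(H)=1$. It contains a cycle iff it has more than $n-cc(H)$ edges, and it is a cut iff $cc(G-E(H))>1$. For $e$-cycle containment, compare the labels of the endpoints of $e$ in $H-e$. For $s$-$t$ connectivity, edge on all paths, and $s$-$t$ cut, compare the labels of the terminals in $H$, in $H-e$, and in $G-E(H)$, respectively.

Finally, $G$ is bipartite iff its bipartite double cover has $2\,cc(G)$ components. Both copies of a vertex are kept at its home. On level $0$ we apply Lemma~\ref{lem:wires} to the first copies and to the second copies separately, which loses a factor of two.
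\end{proof}

\subsection{Connectivity Without Random Bits}

Our seeds are short enough to be read off from the partition. Using the input as a source of randomness is an old idea; see, e.g.,~\cite{GW}. We add a final check that makes errors exponentially rare.

\begin{theorem}\label{thm:det}
Let $2\le k\le n$ and $B\ge\log n$. There is a deterministic algorithm for connected components and spanning forest such that, for every graph $G$ and over the random vertex partition,
\begin{enumerate}[label=(\alph*)]
\item it stops within $O(n\log n/(k^2B)+\log^2n)$ rounds with high probability, and
\item its output is wrong with probability at most $n^{-c}\,2^{-n/(4k)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let the algorithm of Theorem~\ref{thm:main} abort if it exceeds the number of trials in Lemma~\ref{lem:trials}. Reserve a separate block of bits for every seed it might use, $r=\Theta(t^3)$ bits in all. Let $s=\lceil n/(4k)\rceil+t^2$. Let $R_1$ consist of the first $2r$ vertices and $R_2$ of the next $2s$.

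A vertex with home $M_a$ yields the bit $a\bmod2$ if $a\le2\lfloor k/2\rfloor$, and a blank otherwise. A blank has probability at most $1/3$. So w.h.p.\ $R_1$ yields at least $r$ bits and $R_2$ at least $s$ bits; otherwise we abort. Given the positions of the blanks, all these bits are independent and uniform.

Each machine tells all others which vertices of $R_1$ it holds, with load $2r$. The set $R_2$ is split into $k$ fixed blocks of nearly equal size. Each machine sends $M_a$ a bit map of the vertices it holds in block $a$, and $M_a$ announces the bits and blanks of that block. This has load $O(s/k+1)$. We run the algorithm with seeds from $R_1$, and use $R_2$ to obtain a uniform element $\gamma$ of the field with $2^s$ elements.

Suppose that the run ends with labels $\ell(v)\in[n]$. Vertices with equal labels are always connected, so the output is correct unless some edge has differently labeled endpoints. Consider, in characteristic two, the polynomial
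\[
\Psi(z)=\sum_v\ \sum_{e\ni v}z^{\,n\cdot\idx(e)+\ell(v)} .
\]
Different edges contribute different exponents, and the two terms of an edge cancel iff its endpoints have equal labels. Hence $\Psi=0$ iff the output is correct. Each machine evaluates the terms of its own vertices at $\gamma$, cuts the $s$-bit sum into $k$ pieces, and sends piece $a$ to $M_a$. Then $M_a$ announces whether the pieces it received add up to zero. This has load $O(s/k+1)$. If $\Psi(\gamma)\ne0$, or after any abort, the whole graph is sent to $M_1$, which solves the problem and returns the labels.

The labels depend only on $G$ and the bits of $R_1$, so they are independent of $\gamma$. As $\Psi$ has degree at most $2n^3$, wrong labels are accepted with probability at most $2n^32^{-s}$. This proves (b).

For (a), the only change in the analysis is that the homes of $R_1$ are no longer independent of the seeds. On level $0$ we apply Lemma~\ref{lem:wires} to the vertices outside $R_1$. By Lemma~\ref{lem:tail}, w.h.p.\ each machine holds $O(r/k+t)$ vertices of $R_1$, and these add at most that many wires to any link. Summed over all steps, the lengths of the messages sent per level-$0$ wire come to $O(t^2)$. The extra load is thus $O(t^5/k+t^3)$. By the inequality of arithmetic and geometric means, $t^5/k\le nt/k^2+t^9/n$, so the total load remains $O(nt/k^2+t^3)$.
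\end{proof}

\section{Lower Bounds}\label{sec:lb}

We now show that $\Omega(n\log n)$ bits must cross a bisection of the machines. As in~\cite{KNPR,PRS}, we let Alice simulate $\lfloor k/2\rfloor$ machines and Bob the others. Each vertex falls on Alice's side independently with probability $p=\lfloor k/2\rfloor/k\in[1/3,1/2]$. At most $k^2/4$ links join the two sides. Hence everything that one side receives from the other in $T$ rounds, silences included, can be encoded in $(B+1)Tk^2/4$ bits.

The bound for labeling is a direct counting argument.

\begin{theorem}\label{thm:lb}
Let $k\ge2$. Suppose that, under the random vertex partition, an algorithm labels the connected components of every $n$-vertex graph within $T$ rounds with probability at least $1/2$. Then $T=\Omega(n\log n/(k^2B))$. This holds even if the label of each vertex may be output by any machine.
\end{theorem}

\begin{proof}
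Take seven layers of $\lfloor n/7\rfloor$ vertices, and leave any other vertices isolated. Join consecutive layers by independent, uniformly random perfect matchings. The graph then consists of disjoint paths. Call a path \emph{good} if its vertices in layers $1,2,6,7$ are on Alice's side and those in layers $3,4,5$ are on Bob's side. Paths are good independently with probability $p^4(1-p)^3\ge3^{-7}$. So their number $Z$ is $\Omega(n)$ except with probability $e^{-\Omega(n)}$.

Condition on the partition, the random bits, and all paths that are not good. This determines the sets $U_1,\dots,U_7$ of the vertices of good paths in each layer. The matchings $\pi_j:U_j\to U_{j+1}$ remain independent and uniform. Alice's input does not depend on $\pi_3$ or $\pi_4$, and Bob's does not depend on $\pi_1$ or $\pi_6$. Consequently, for any $a<b$ in $\{1,4,7\}$, the bijection $\sigma_{ab}:U_a\to U_b$ defined by the paths is uniform given the input of either one side.

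Suppose that the output is correct. On each good path, two of the three vertices in layers $1,4,7$ have their labels output by the same side. There are six ways to choose a side and a pair $a<b$. For one of them, that side outputs equal labels for at least $z=\lceil Z/6\rceil$ pairs in $U_a\times U_b$, and all these pairs belong to $\sigma_{ab}$.

Fix one of the six choices and the input of the chosen side. Each possible sequence of incoming messages determines the outputs of that side, and hence this set of pairs. A uniform bijection contains $z$ prescribed pairs with probability at most $(Z-z)!/Z!\le1/z!$. By a union bound, the conditional probability of success is at most
\[
6\cdot2^{(B+1)Tk^2/4}/z!\,.
\]
When $Z=\Omega(n)$ we have $\log z!=\Omega(n\log n)$, and the theorem follows.
\end{proof}

For the decision problem we use the following recent result. By Newman's theorem~\cite{Newman}, it also applies to public-coin protocols with error $1/(2N)$.

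\begin{lemma}[{Zhang~\cite[Theorem~1.2]{Zhang}, with $\varepsilon=1/N$}]\label{lem:zhang}
Suppose that Alice and Bob hold disjoint edge sets on the vertex set $[N]$. Every randomized protocol that decides whether their union is connected, with error at most $1/N$, communicates $\Omega(N\log N)$ bits in the worst case.
\end{lemma}

This lemma concerns a worst-case division of the edges, whereas a random vertex partition shows each party a constant fraction of the other's edges. We subdivide the edges to make this fraction small.

\begin{theorem}\label{thm:lbdec}
Let $k\ge2$. Suppose that, under the random vertex partition, an algorithm decides connectivity of every $n$-vertex graph within $T$ rounds with probability at least $1-1/n$. Then $T=\Omega(n\log n/(k^2B))$.
\end{theorem}

\begin{proof}
Let $K$ be a large constant, and let $\eta=(8/9)^K$ and $N=\lfloor n/(4K+1)\rfloor$. Given an instance of the problem in Lemma~\ref{lem:zhang}, each party first replaces its edge set by a spanning forest of that set. Form $G^*$ by replacing every remaining edge by a path with $2K$ new inner vertices, and then attaching leaves to vertex $1$ until there are $n$ vertices. The graph $G^*$ is connected iff the instance is.

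Put each vertex of $G^*$ on Alice's side independently with probability $p$. For an inner vertex the choice is made privately by the owner of its path, and for all other vertices by public coins. Split the inner vertices of each path into $K$ consecutive pairs. If some pair lies entirely on the owner's side, the owner \emph{hides} the edge joining the first such pair. Removing this edge leaves two pendant paths. A path has no hidden edge with probability at most $\eta$, independently of the others. A party that has more than $2\eta N$ such paths gives up, which happens with probability $e^{-\Omega(N)}$.

Each party now describes its paths to the other, omitting the hidden edges. For each vertex of $[N]$ in turn, it lists the pendant paths attached there by giving the sequence of sides along each. For each path with no hidden edge, it gives the sequence of sides and the two endpoints. Altogether this takes at most $O(KN)+8\eta N\lceil\log N\rceil$ bits.

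The descriptions define a common enumeration of the $n$ vertices. With public coins the parties assign IDs to the enumerated vertices by a uniformly random bijection, and give each vertex a uniformly random machine of its side. Whatever the enumeration is, the IDs are uniform. So the result is a randomly relabeled copy of $G^*$ with an independent random vertex partition. Each party knows all IDs, all homes, and all edges incident to its side, because a hidden edge has both endpoints on its owner's side.

The parties can therefore simulate the algorithm with $(B+1)Tk^2/2+O(1)$ further bits. The error is at most $1/n+e^{-\Omega(N)}\le1/(2N)$. By Lemma~\ref{lem:zhang} there is an absolute constant $c_0>0$ such that
\[
(B+1)Tk^2/2+O(KN)+8\eta N\lceil\log N\rceil\ \ge\ c_0N\log N .
\]
Choosing $K$ so that $8\eta<c_0/2$ completes the proof.
\end{proof}

By Theorems~\ref{thm:main}, \ref{thm:lb} and~\ref{thm:lbdec}, under RVP both labeling the components and deciding connectivity w.h.p.\ have round complexity $\Theta(n\log n/(k^2B))$, whenever $B\ge\log n$ and $2\le k\le\sqrt{n/(B\log n)}$.

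\section{Conclusions}

Three questions remain. The first is whether the factor $\log k$ in Theorem~\ref{thm:mst} is needed, either for minimum spanning forests or for connectivity under worst-case balanced partitions. The second is the right additive term, which dominates once $k$ exceeds $\sqrt n/\log n$. The third is the strong form of the question in~\cite{PRS}: is there a deterministic $\tilde O(n/k^2)$-round algorithm that is correct on every balanced partition?

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:tail}}

\begin{proof}
Let $X=\sum_aX_a$ and $\mu=\sum_a\mu_a$, and put $\lambda=t/(2\mu+4t)\le1/4$. We first check that $\E[e^{\lambda X_a}]\le e^{2\lambda\mu_a}$. For an indicator,
\[
\E[e^{\lambda X_a}]\le1+\mu_a(e^\lambda-1)\le e^{2\lambda\mu_a}.
\]
In the other case $X_a$ is stochastically dominated by a geometric variable, so
\[
\E[e^{\lambda X_a}]\le\sum_{j\ge0}2^{-j-1}e^{\lambda j}=\frac1{2-e^\lambda}\le e^{2\lambda}.
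\]
With $u=e^\lambda\in[1,1.3]$, the last inequality is equivalent to $(u-1)(u^2-u-1)\le0$, which holds.

Let $Y$ be the sum of fully independent copies of the $X_a$. Every monomial in the expansion of $X^t$ involves at most $t$ variables, so $\E[X^t]=\E[Y^t]$. For all $x\ge0$ we have $x^t\le(t/(e\lambda))^te^{\lambda x}$. Since $2\lambda\mu\le t$, it follows that
\[
\E[X^t]\le\Bigl(\frac t{e\lambda}\Bigr)^te^{2\lambda\mu}\le\Bigl(\frac t\lambda\Bigr)^t=(2\mu+4t)^t .
\]
Markov's inequality applied to $X^t$ gives $\Pr(X\ge4\mu+8t)\le2^{-t}$.
\end{proof}

\end{document}
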